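\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\op}{\mathfrak{X}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\mom}{\mathrm{mom}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Trade-off Between Samples and Computation in Tensor-Based Regression and Classification with Arbitrary Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study how well a low-rank weight tensor can be learned when nothing is assumed about the covariates. We introduce the \emph{moment norm}, a convex regularizer built from the observed covariates, whose cost is set by a degree $D$. For $K$-way tensors with side $n$ and bounded ranks, it runs in time $n^{O(D)}$ and needs $O(n^{K}/D^{K-1})$ samples, for every covariate distribution and every $D\le n$. This interpolates between vectorized learning and the information-theoretic optimum, and no condition number enters. We prove a low-degree lower bound that matches it up to a constant factor. For designs with condition number $\kappa$, we also give a polynomial-time estimator that replaces the usual factor $\kappa$ in the risk by $\sqrt{\kappa}$, and a low-degree lower bound with the same dependence on $\kappa$.
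\end{abstract}

\section{Introduction}
EEG recordings, videos and brain images are naturally stored as tensors. A linear predictor on tensors with $N$ entries can be learned from about $N$ samples by treating them as vectors. A weight tensor of low rank has far fewer parameters, and the purpose of tensor-based learning is to turn this into a saving in samples.

\citet{WTS} analyzed regression and classification with the overlapped, latent and scaled latent trace norms. For $K$ modes of size $n$ and bounded ranks, their excess risk bounds require about $n^{K-1}$ samples, against $N=n^{K}$ for vectorization. A balanced unfolding lowers this to $n^{K/2}$ for even $K$ \citep{MHWG}, and there is low-degree evidence that polynomial-time methods cannot go further \citep{LZ}. These results concern covariates with independent standard Gaussian entries. Real tensor data, including the video and EEG data of \citet{WTS}, are strongly correlated. The standard extension to correlated designs multiplies the risk by a condition number \citep{NW}, and says nothing when that number is large. To our knowledge, the only choices for general covariates have been vectorization, which ignores the rank, and exhaustive search, which takes time exponential in $n$.

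The question of this paper is how much low rank is worth for arbitrary covariates, given a budget of computation. We define a family of convex regularizers indexed by a degree $D$. We show that they behave like linear regression in dimension
\begin{equation}\label{eq:psi}
\Psi_{D}=D\,\Big(1+\frac{r_{1}\cdots r_{K}}{D}\Big)\prod_{k=1}^{K}\Big(1+\frac{n_{k}r_{k}}{D}\Big),
\end{equation}
where $n_{k}$ are the mode dimensions and $r_{k}$ the multilinear ranks. With $m$ samples, the excess risk is $O(\sqrt{\Psi_{D}/m})$ for convex Lipschitz losses under every distribution. It is $O(\Psi_{D}/m)$ for regression with Gaussian noise under every design. We then show that $\Psi_{D}$ is also the threshold for polynomials of degree $D$. Finally, we treat polynomial-time estimation at a given condition number. Table~\ref{t:1} summarizes the results.

\begin{table}[t]
\centering\small
\caption{Effective dimension for side $n$, bounded ranks and polynomially many samples. Rows marked $\dagger$ assume that $K$ is even. Lower bounds are for low-degree tests.}\label{t:1}
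\medskip
\begin{tabular}{|l|c|c|l|}\hline
Covariates & Time & Dimension & Source\\ \hline\hline
Independent Gaussian & polynomial & $n^{K-1}$ & \citet{WTS}\\ \hline
Independent Gaussian$^{\dagger}$ & polynomial & $n^{K/2}$ & \citet{MHWG}\\ \hline
Condition number $\kappa^{\,\dagger}$ & polynomial & $\kappa\,n^{K/2}$ & standard analysis\\ \hline
Arbitrary & polynomial & $n^{K}$ & vectorization\\ \hline\hline
Arbitrary & $n^{O(D)}$ & $n^{K}/D^{K-1}$ & Theorems 1, 2; lower bound in 4\\ \hline
Condition number $\kappa^{\,\dagger}$ & polynomial & $\sqrt{\kappa}\,n^{K/2}$ & Theorem 3; lower bound in 5\\ \hline
\end{tabular}
\end{table}

The closest earlier work is by \citet{HK}. By counting dimensions, they show that degree $O(D)$ suffices to refute about $n^{K}/D^{K-1}$ polynomial equations of degree $K$ with random right-hand sides, and they give a matching low-degree lower bound. A refutation rules out exact solutions. A risk bound must rule out even a weak correlation with the noise, uniformly over ill-conditioned designs, and Lemma~\ref{l:width} supplies this step. The $D$-th root of the dimension of a space of polynomials also governs the norm approximations of \citet{Barvinok} and the covers of \citet{DK}.

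Sum-of-squares relaxations were used as tensor regularizers by \citet{BM} and \citet{RS}. Their norms do not depend on the design. Trade-offs between degree and accuracy for isotropic random tensors appear in \citet{BGL} and \citet{KX}. Our hard instances hide a direction of small variance, as in \citet{HK} and in the lower bounds of \citet{KKMR} and \citet{BDT} for sparse regression.

Section~2 states the problem and defines the moment norm. Section~3 describes the estimators and their computation. Section~4 gives the risk bounds, Section~5 gives the lower bounds, and Section~6 concludes. The proofs are in the appendices.

\subsection*{Notation}
Tensors belong to $\R^{n_{1}\times\cdots\times n_{K}}$, and $N=\prod_{k}n_{k}$. The order $K\ge2$ is fixed, and $c_{K}$ denotes a positive constant that depends only on $K$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\|\cdot\|_{\F}$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm of a vector. The dual of a norm $\|\cdot\|_{\star}$ is $\|\cdot\|_{\star^{*}}$. The set of tensors with multilinear ranks at most $(r_{1},\dots,r_{K})$, where $1\le r_{k}\le n_{k}$, is $\mathbb{T}$. It consists of the Tucker products $\mathcal{C}\times_{1}U_{1}\cdots\times_{K}U_{K}$ with $\mathcal{C}\in\R^{r_{1}\times\cdots\times r_{K}}$ and $U_{k}\in\R^{n_{k}\times r_{k}}$ \citep{KB}.

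\section{Learning with Tensor Regularization}
This section sets up two learning models, recalls how trace norms are analyzed, and introduces the new regularizer.

\subsection{Problem Formulation}
In the \emph{distribution-free model}, examples $(\X_{i},y_{i})$ are drawn independently from an unknown distribution. The loss $l(z,y)$ is convex and $\Lambda$-Lipschitz in $z$, and $\E|l(0,y)|<\infty$. This includes the logistic and hinge losses for classification and the absolute and Huber losses for regression. A predictor $f$ has risk $R(f)=\E\,l(f(\X),y)$. We compete with
\[
f^{0}(\X)=\langle\W^{0},\X\rangle+b^{0},\qquad\W^{0}\in\mathbb{T},\qquad\E f^{0}(\X)^{2}\le B^{2}.
\]
The labels need not be generated by $f^{0}$. For independent standard Gaussian entries and $b^{0}=0$, the last condition reads $\|\W^{0}\|_{\F}\le B$, which is the condition of \citet{WTS}.

For covariates $\X_{1},\dots,\X_{T}$, let $\op(\W)=(\langle\W,\X_{i}\rangle)_{i\le T}$. In the \emph{fixed-design model}, $T=m$, the covariates are arbitrary, and
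\begin{equation}\label{eq:fixed}
\mathbf{y}=\op(\W^{0})+\sigma\xi,\qquad\W^{0}\in\mathbb{T},\qquad\xi\sim\mathcal{N}(0,I_{m}).
\end{equation}
Here the excess risk of an estimator $\hat{\W}$ is $\frac1m\E|\op(\hat{\W}-\W^{0})|^{2}$.

The ranks, and $B$ or $\sigma$, are known to the learner. In both models its output need not have low rank.

\subsection{Trace Norms}
Two numbers control regularization with a tensor norm $\|\cdot\|_{\star}$. The first is a constant $\psi$ with $\|\W-\W'\|_{\star}\le\psi\|\W-\W'\|_{\F}$ for all $\W,\W'\in\mathbb{T}$. The second is a constant $\gamma$ with $\E\|\G\|_{\star^{*}}^{2}\le\gamma^{2}$ for a standard Gaussian tensor $\G$. We set
\[
\Phi=\psi^{2}\gamma^{2}.
\]
Testing $\G$ against a unit rank-one tensor shows that $\Phi\ge1$.

For side $n$ and ranks $r$, the overlapped, latent and scaled latent trace norms have $\Phi=O(rn^{K-1})$. For even $K$, the trace norm of the balanced unfolding has $\Phi=O((rn)^{K/2})$. The constant $\psi$ refers to the Frobenius norm. With correlated covariates, a tensor of very large Frobenius norm can make small predictions, and then $\psi$ is of no use.

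\subsection{Moment Norm}
We regularize the vector of predictions directly. Fix covariates $\X_{1},\dots,\X_{T}$, an \emph{offset} $a\in\R^{T}$ and an integer $D\ge1$. Put
\[
V=\{\op(\W)+ta:\W\in\mathbb{T},\ t\in\R\},\qquad S=\operatorname{span}\{v^{\otimes D}:v\in V\},
\]
and let $\Pi$ be the orthogonal projection of $(\R^{T})^{\otimes D}$ onto $S$.

Let $L$ be a linear functional on real polynomials of degree at most $2D$ in $v\in\R^{T}$. We apply $L$ entrywise to vectors and matrices, and write $Q_{L}=L\big(v^{\otimes D}(v^{\otimes D})^{\top}\big)$. Let $\mathbb{B}$ be the set of vectors $L(v)$ such that
\begin{equation}\label{eq:sdp}
L(1)=1,\qquad L(p^{2})\ge0\ \text{ if }\deg p\le D,\qquad\tr Q_{L}\le1,\qquad\tr\big((I-\Pi)Q_{L}\big)=0.
\end{equation}
This set is convex and symmetric. The \emph{moment norm} and its dual are
\[
\|z\|_{\mom}=\inf\{t>0:z\in t\mathbb{B}\},\qquad\|g\|_{\mom^{*}}=\sup_{z\in\mathbb{B}}\langle g,z\rangle,
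\]
where $\|z\|_{\mom}=\infty$ outside the span of $\mathbb{B}$. The design enters only through the subspace $S$, and Section~4 uses only the dimension of $S$. This is why conditioning plays no role.

\section{Optimization}
This section explains how to compute with the moment norm and defines three estimators. Throughout, $\omega^{2}=2e^{K+1}\Psi_{D}$.

To find $S$, expand $(\op(\mathcal{C}\times_{1}U_{1}\cdots\times_{K}U_{K})+ta)^{\otimes D}$ as a polynomial in $(\mathcal{C},U_{1},\dots,U_{K},t)$. Its $N^{O(D)}$ coefficient vectors span $S$, so $\Pi$ is obtained by linear algebra. The conditions \eqref{eq:sdp} are linear and semidefinite constraints of size $(T+1)^{O(D)}$. Each problem below that involves the moment norm is therefore a convex program that can be solved in time $(mN)^{O(D)}$.

\emph{Estimator I} is for the distribution-free model and uses $2m$ examples. Given a test covariate $\X$, choose $i_{0}$ uniformly from $\{m+1,\dots,2m\}$ and replace $\X_{i_{0}}$ by $\X$. Form the moment norm of these $2m$ covariates with offset $a=(1,\dots,1)$, and compute
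\[
\hat z\in\argmin_{z\in\R^{2m}}\ \sum_{i=1}^{m}l(z_{i},y_{i})+\lambda\|z\|_{\mom}^{2},\qquad\lambda=\frac{\sqrt{\pi}\,\Lambda\omega}{2B\sqrt m}.
\]
The prediction is $\hat f(\X)=\hat z_{i_{0}}$. The labels of the second half are not used.

\emph{Estimator II} is for the fixed-design model. If $\xi'$ is a fresh standard Gaussian vector, then $\mathbf{y}\pm\sigma\xi'$ are two independent copies of \eqref{eq:fixed} with noise variance $2\sigma^{2}$. Let $J=\lceil\log_{2}\log_{2}4m\rceil$. Repeated splitting gives independent copies $\mathbf{y}_{1},\dots,\mathbf{y}_{J+1}$ with noise variances $\sigma_{j}^{2}=2^{\min(j,J)}\sigma^{2}$. Start from $a_{J+1}=\mathbf{y}_{J+1}$, and for $j=J,\dots,1$ set
\[
a_{j}=a_{j+1}+\argmin_{z}\ |\mathbf{y}_{j}-a_{j+1}-z|^{2}+\lambda_{j}\|z\|_{\mom}^{2},
\]
where the norm has offset $a_{j+1}$. The output $\hat{\W}$ is a least-squares fit to $a_{1}$.

\emph{Estimator III} is for fixed designs with $\op^{\top}\op$ invertible, and works with any tensor norm $\|\cdot\|_{\star}$. Rescale so that the smallest eigenvalue of $\op^{\top}\op$ is $1$. Split $\mathbf{y}$ into two copies $\mathbf{y}'$ and $\mathbf{y}''$, and split $\mathbf{y}'$ further as above, with $J=\lceil\log_{2}\log_{2}4N\rceil$. Let $\tilde{\W}_{j}$ be the least-squares fit to the $j$-th copy. Let $\mathsf{H}$ be the truncated higher-order singular value decomposition, which maps into $\mathbb{T}$. Set $\W_{J+1}=\mathsf{H}(\tilde{\W}_{J+1})$ and
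\begin{align*}
\W_{j}&=\mathsf{H}\Big(\W_{j+1}+\argmin_{\Z}\ \|\tilde{\W}_{j}-\W_{j+1}-\Z\|_{\F}^{2}+\lambda_{j}\|\Z\|_{\star}^{2}\Big),\qquad j=J,\dots,1,\\
\hat{\W}&=\W_{1}+\argmin_{\Z}\ |\mathbf{y}''-\op(\W_{1}+\Z)|^{2}+\lambda_{0}\|\Z\|_{\star}^{2}.
\end{align*}
For the trace norms of Section~2.2 this takes polynomial time. The parameters $\lambda_{j}$ of Estimators II and III are deterministic and are given in Appendix~A.

\subsection*{Numerical Accuracy}
We analyze exact minimizers. For computation in finite precision, relax the last condition in \eqref{eq:sdp} to $\tr((I-\Pi)Q_{L})\le T^{-D}$. The feasible set is bounded, and now contains a ball around the moments of the uniform distribution on a small cube. Hence the ellipsoid method applies \citep{GLS}. The relaxed condition gives $Q_{L}\preceq2\Pi+2T^{-D}I$, which multiplies the bound in Lemma~\ref{l:width}(b) by at most $4$. Errors in the objective values enter the proofs additively.

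\section{Theoretical Risk Analysis}
The results of this section are proved in Appendix~A. The analysis rests on a bound for the dual moment norm that holds for every design.

\begin{lem}\label{l:width}
For all covariates, all offsets and all $D\ge1$:
\begin{itemize}
\item[(a)] $\mathbb{B}$ is a compact subset of the Euclidean unit ball, and $\|v\|_{\mom}=|v|$ for $v\in V$.
\item[(b)] If $g\sim\mathcal{N}(0,I_{T})$, then $\E\|g\|_{\mom^{*}}^{2}\le2D(\dim S)^{1/D}\le\omega^{2}$.
\end{itemize}
\end{lem}

A direct estimate of $\E|\Pi g^{\otimes D}|^{2}$ does not prove (b), because $g^{\otimes D}$ has large components along tensors that contain the identity matrix as a factor. The proof replaces $g$ by a complex Gaussian vector, which has no such components. The positivity of $L$ justifies the replacement.

Our main result is the following excess risk bound.

\begin{thm}\label{t:slow}
For every distribution of $(\X,y)$, every $D\ge1$ and every $f^{0}$ as in Section~2.1, Estimator I satisfies
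\[
\E R(\hat f)-R(f^{0})\le\frac{2\sqrt{\pi}\,\Lambda B\omega}{\sqrt m}=c_{K}\Lambda B\sqrt{\frac{\Psi_{D}}{m}}.
\]
\end{thm}

For regression with Gaussian noise, the rate improves to $1/m$ and the size of the signal drops out.

\begin{thm}\label{t:fast}
For every design, every $D\ge1$ and every $\W^{0}\in\mathbb{T}$, Estimator II satisfies
\[
\frac1m\E|\op(\hat{\W}-\W^{0})|^{2}\le\frac{46\,\sigma^{2}\omega^{2}}{m}=c_{K}\frac{\sigma^{2}\Psi_{D}}{m}.
\]
\end{thm}

For side $n$, bounded ranks and $D\le n$, we have $\Psi_{D}\asymp n^{K}/D^{K-1}$. Thus any constant fraction of the $N$ samples needed by vectorization suffices in polynomial time. For $0<\delta<1$, order $n^{K-(K-1)\delta}$ samples suffice in time $\exp(O(n^{\delta}\log n))$. At $\delta=1/(K-1)$, Theorem~\ref{t:slow} gives for all distributions the rate that \citet{WTS} proved for independent Gaussian entries. For any ranks, if $D$ is the parameter count $\prod_{k}r_{k}+\sum_{k}n_{k}r_{k}$, then $\Psi_{D}\le eD$.

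The Tucker format is used only to bound $\dim S$, so both theorems extend to other polynomially parametrized cones of weight tensors. For CP rank $r$, for example, the same count gives $D\prod_{k}(1+n_{k}r/D)$ in place of $\Psi_{D}$.

When the design is only moderately ill-conditioned, a polynomial saving is possible in polynomial time.

\begin{thm}\label{t:kappa}
If $\op^{\top}\op$ is invertible with condition number at most $\kappa$, then for every $\W^{0}\in\mathbb{T}$, Estimator III satisfies
\[
\frac1m\E|\op(\hat{\W}-\W^{0})|^{2}\le28(1+\sqrt K)^{2}\,\frac{\sigma^{2}\sqrt{\kappa}\,\Phi}{m}.
\]
\end{thm}

The usual analysis of penalized least squares gives $\kappa\Phi$ in place of $\sqrt{\kappa}\,\Phi$. Estimator III first locates $\W^{0}$ in Frobenius norm, which involves only the smallest eigenvalue. The largest eigenvalue enters only in the last step, under a square root.

\section{Computational Lower Bounds}
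This section shows that better estimators would solve a testing problem on which low-degree polynomials fail. The proofs are in Appendix~B.

Let all ranks equal $r$, and put $p=\lfloor\sqrt r\rfloor$. Index each mode of a core tensor by a pair in $\{1,\dots,p\}^{2}$, and set
\[
\mathcal{C}_{(i_{1},j_{1}),\dots,(i_{K},j_{K})}=p^{-K/2}\,\mathbf{1}[j_{1}=i_{2},\ j_{2}=i_{3},\ \dots,\ j_{K}=i_{1}].
\]
Let $\U=\mathcal{C}\times_{1}U_{1}\cdots\times_{K}U_{K}$, where the $U_{k}\in\R^{n_{k}\times p^{2}}$ are independent uniformly random matrices with orthonormal columns. Then $\U\in\mathbb{T}$ and $\|\U\|_{\F}=1$.

Let $s_{1},\dots,s_{M}$ be uniform signs, and let $o_{j}$ be an observation of $s_{j}$, possibly noisy. Let $\G_{0},\dots,\G_{M}$ be standard Gaussian tensors. The pairs $(s_{j},o_{j})$, the $\G_{j}$ and $\U$ are independent. Given $\epsilon\in(0,1]$ and $\alpha\ge0$, we observe $(\A_{j},o_{j})_{j\le M}$ and $\mathcal{Y}$, and must distinguish between
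\begin{align*}
\mathbb{Q}:&\quad\A_{j}=\G_{j},&\mathcal{Y}&=\G_{0},\\
\mathbb{P}:&\quad\A_{j}=\G_{j}+\big(\epsilon s_{j}-\langle\G_{j},\U\rangle\big)\U,&\mathcal{Y}&=\G_{0}+\alpha\U.
\end{align*}
Under $\mathbb{P}$ we have $\langle\U,\A_{j}\rangle=\epsilon s_{j}$. A test \emph{succeeds} if its acceptance probabilities under $\mathbb{P}$ and $\mathbb{Q}$ differ by at least $0.1$. Define
\[
\mathrm{Adv}_{D}=\sup_{f}\frac{\E_{\mathbb{P}}f-\E_{\mathbb{Q}}f}{\sqrt{\mathrm{Var}_{\mathbb{Q}}f}},
\]
where $f$ has degree at most $D$ in $(\A_{1},\dots,\A_{M},\mathcal{Y})$ and its coefficients may depend on the $o_{j}$ in any square-integrable way.

In the low-degree framework, a small value of $\mathrm{Adv}_{D}$ is read as evidence that successful tests need time $\exp(D/\mathrm{polylog}\,N)$ \citep{KWB}. The theorems below are unconditional statements about polynomials. Their extension to all algorithms is conjectural.

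\begin{thm}\label{t:lower}
Let $n_{1}=\max_{k}n_{k}$, $r^{K}\le D\le n_{1}r$, $\delta\in(0,1]$ and $4D\le M\le c_{K}\delta^{4}\Psi_{D}$. Take $o_{j}=s_{j}$, $\epsilon=M^{-1/2}$ and $\alpha=0$. Then $\mathrm{Adv}_{D}\le\delta$. However, for any $m\ge M$, one call to either of the following yields a successful test:
\begin{itemize}
\item[(a)] a fixed-design estimator with excess risk at most $\sigma^{2}M/(20m)$ for all designs and all $\W^{0}\in\mathbb{T}$;
\item[(b)] a learner that uses $m$ examples and has expected excess hinge risk at most $\frac1{40}\sqrt{M/m}$ for all distributions and all $f^{0}$ with $B=1$.
\end{itemize}
\end{thm}

Taking $M$ proportional to $\Psi_{D}$ matches Theorems~\ref{t:slow} and~\ref{t:fast} up to constants, in the dimensions, the rank, the sample size and the degree. For $n\times n$ matrices of rank $r$, the threshold is $n^{2}r^{2}/D$ when $r^{2}\le D\ll nr$. So even matrix regression, where the trace norm is optimal for isotropic designs, has a low-degree threshold of order $n^{2}$ until the degree reaches $r^{2}$.

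\begin{thm}\label{t:lowerkappa}
Let $n_{1}=\dots=n_{K}=n$, $r=1$ and $\delta\in(0,1]$. There is $c=c(K,\delta)>0$ such that the following holds for $\kappa\ge2$, $1\le D\le cn$ and $m\ge2N$. Some instance of the testing problem has $\mathrm{Adv}_{D}\le\delta$, and yet a successful test results from one call to any estimator whose excess risk is at most
\[
\frac{c}{D^{2K}}\cdot\frac{\sigma^{2}\min\{\sqrt{\kappa N},\,N\}}{m}
\]
for all $\W^{0}\in\mathbb{T}$ and all designs with condition number at most $\kappa$.
\end{thm}

For even $K$, Theorem~\ref{t:kappa} with the balanced unfolding achieves $\sqrt{\kappa N}$, and least squares achieves $N$. For polylogarithmic $D$, which is the proxy for polynomial time, Theorem~\ref{t:lowerkappa} matches the better of the two up to logarithmic factors.

\section{Conclusion and Future Work}
Low rank saves samples under every covariate distribution. A convex regularizer of degree $D$ reduces the effective dimension to $\Psi_{D}$, and tests of degree $D$ meet the same threshold. At a given condition number $\kappa$, a factor $\sqrt{\kappa}$ suffices in polynomial time.

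Several questions remain. Theorem~\ref{t:lower} does not determine the dependence on the rank when $K\ge3$ and $D<r^{K}$. We have matched Theorem~\ref{t:lowerkappa} only for even $K$, and only up to powers of $D$. The moment norm is also too expensive for data of realistic size, and we have not run experiments. Estimator III needs only least squares and a few trace norm problems, so it is the natural candidate to try in practice.

\appendix
\section*{Appendix A}
Here we prove the results of Section~4.

\medskip\noindent\textit{Proof of Lemma \ref{l:width}}:
Let $L$ satisfy \eqref{eq:sdp}, let $u(v)$ be a sum of squares of linear forms, and put $e_{j}=L(u^{j})\ge0$. For $1\le j<D$ and $t\in\R$, the polynomial $u^{j-1}(u-t)^{2}$ is a sum of squares of polynomials of degree at most $D$. Hence $e_{j}^{2}\le e_{j-1}e_{j+1}$. Since $e_{0}=1$,
\begin{equation}\label{eq:holder}
L(u^{j})\le L(u^{D})^{j/D},\qquad1\le j\le D.
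\end{equation}

(a) Take $u=|v|^{2}$, so that $L(u^{D})=\tr Q_{L}\le1$. By \eqref{eq:holder}, $L$ is at most $1$ on the square of each monomial of degree at most $D$. By the Cauchy--Schwarz inequality, all moments of $L$ lie in $[-1,1]$, so $\mathbb{B}$ is compact. Also $|L(v)|^{2}\le L(|v|^{2})\le1$. Evaluation at a unit vector of $V$ satisfies \eqref{eq:sdp}. As $V$ is a cone, $\|v\|_{\mom}=|v|$ on $V$.

(b) The matrix $Q_{L}$ is positive semidefinite, has trace at most $1$, and has range in $S$. Thus $Q_{L}\preceq\Pi$. Let $g'$ be an independent copy of $g$, and put $\zeta=g+\mathrm{i}g'$ and
\[
u(v)=\langle g,v\rangle^{2}+\langle g',v\rangle^{2}=|\zeta^{\top}v|^{2}.
\]
Positivity gives $\langle g,L(v)\rangle^{2}\le L(\langle g,v\rangle^{2})\le L(u)$. By \eqref{eq:holder},
\[
\langle g,L(v)\rangle^{2D}\le L(u^{D})=(\zeta^{\otimes D})^{*}Q_{L}\,\zeta^{\otimes D}\le|\Pi\zeta^{\otimes D}|^{2}.
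\]
The right side does not depend on $L$, so it bounds $\|g\|_{\mom^{*}}^{2D}$.

We have $\E\zeta\zeta^{\top}=0$ and $\E\zeta\zeta^{*}=2I$. By Wick's formula, $\E\,\zeta^{\otimes D}(\zeta^{\otimes D})^{*}$ is $2^{D}D!$ times the projection onto symmetric tensors. Since $S$ consists of symmetric tensors, Jensen's inequality gives
\[
\E\|g\|_{\mom^{*}}^{2}\le\big(2^{D}D!\dim S\big)^{1/D}\le2D(\dim S)^{1/D}.
\]

It remains to count the monomials in the expansion of Section~3. Each has degree $D-j$ in $t$ and degree $j$ in each of $\mathcal{C},U_{1},\dots,U_{K}$, for some $0\le j\le D$. With $r_{*}=\prod_{k}r_{k}$,
\[
\dim S\le\sum_{j=0}^{D}\binom{r_{*}+j-1}{j}\prod_{k}\binom{n_{k}r_{k}+j-1}{j}\le\binom{r_{*}+D}{D}\prod_{k}\binom{n_{k}r_{k}+D}{D}.
\]
The inequality $\binom{x+D}{D}\le(e(1+x/D))^{D}$ completes the proof.\QEDB

\medskip\noindent\textit{Proof of Theorem \ref{t:slow}}:
Place the test example, with its label, at position $i_{0}$. The resulting $2m$ examples are independent and identically distributed, and they are independent of $i_{0}$. Put $\phi_{i}(t)=l(t,y_{i})-l(0,y_{i})$, $z^{0}=(f^{0}(\X_{i}))_{i\le2m}\in V$ and
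\[
\Delta=\sup_{z}\Big[\sum_{i=1}^{m}\big(\phi_{m+i}(z_{m+i})-\phi_{i}(z_{i})\big)-\lambda\|z\|_{\mom}^{2}\Big].
\]
By the definition of $\Delta$, the optimality of $\hat z$ and Lemma~\ref{l:width}(a),
\[
\sum_{i>m}\phi_{i}(\hat z_{i})\le\sum_{i\le m}\phi_{i}(\hat z_{i})+\lambda\|\hat z\|_{\mom}^{2}+\Delta\le\sum_{i\le m}\phi_{i}(z^{0}_{i})+\lambda|z^{0}|^{2}+\Delta.
\]
Taking expectations and dividing by $m$ gives
\begin{equation}\label{eq:excess}
\E R(\hat f)-R(f^{0})\le2\lambda B^{2}+\E\Delta/m.
\end{equation}

Exchanging examples $i$ and $m+i$ preserves the distribution of the sample, and it exchanges the corresponding coordinates in the moment norm. We may therefore multiply the $i$-th summand in $\Delta$ by an independent uniform sign $\eta_{i}$ without changing $\E\Delta$. Bound the result by two suprema, one for each half of the sample and each with penalty $\frac\lambda2\|z\|_{\mom}^{2}$.

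Now condition on the sample. The contraction inequality of \citet{MZ} states that, for $\Lambda$-Lipschitz $\phi_{i}$ and any function $F$,
\[
\E\sup_{z}\Big[\sum_{i}\eta_{i}\phi_{i}(z_{i})+F(z)\Big]\le\E\sup_{z}\Big[\Lambda\sum_{i}\eta_{i}z_{i}+F(z)\Big].
\]
So each of the two suprema has mean at most $\Lambda^{2}\E\|\bar\eta\|_{\mom^{*}}^{2}/(2\lambda)$, where $\bar\eta\in\R^{2m}$ holds the signs on one half and zeros on the other.

The conditional mean of a standard Gaussian vector $g$, given its signs on that half, is distributed as $\sqrt{2/\pi}\,\bar\eta$. By Jensen's inequality and Lemma~\ref{l:width}(b), $\E\|\bar\eta\|_{\mom^{*}}^{2}\le\pi\omega^{2}/2$. Hence $\E\Delta\le\pi\Lambda^{2}\omega^{2}/(2\lambda)$. Substituting this and the value of $\lambda$ into \eqref{eq:excess} proves the theorem.\QEDB

\medskip
The next two proofs share an elementary lemma.

\begin{lem}\label{l:step}
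(a) Let $A$ be a linear map, $z^{0}$ a fixed vector and $\chi$ a centered random vector. If $\hat z$ minimizes $|Az^{0}+\chi-Az|^{2}+\lambda\|z\|^{2}$, then
\[
\E|A(\hat z-z^{0})|^{2}\le\lambda\|z^{0}\|^{2}+\lambda^{-1}\E\|A^{\top}\chi\|_{*}^{2}.
\]
(b) Let $\rho_{j}>0$ satisfy $\rho_{j}^{2}=2\cdot2^{j/2}w\rho_{j+1}$ for $1\le j\le J$. If $\rho_{J+1}^{2}\le2^{J}w^{2}H$ and $\log_{2}H\le2^{J}$, then $\rho_{1}^{2}\le46w^{2}$.
\end{lem}

\noindent\textit{Proof}:
(a) Comparing the objective at $\hat z$ and at $z^{0}$ gives
\[
|A(\hat z-z^{0})|^{2}\le\lambda\|z^{0}\|^{2}-2\langle\chi,Az^{0}\rangle+\big(2\langle A^{\top}\chi,\hat z\rangle-\lambda\|\hat z\|^{2}\big).
\]
The middle term has mean zero, and the last term is at most $\|A^{\top}\chi\|_{*}^{2}/\lambda$.

(b) The numbers $x_{j}=\log_{2}(\rho_{j}/w)$ satisfy $x_{j}=\frac12(1+j/2+x_{j+1})$. Therefore
\[
x_{1}\le\sum_{j\ge1}2^{-j}(1+j/2)+2^{-J-1}(J+\log_{2}H)\le2+\tfrac14+\tfrac12,
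\]
and $2^{5.5}<46$.\QEDB

\medskip\noindent\textit{Proof of Theorem \ref{t:fast}}:
Define $\rho_{J+1}^{2}=2^{J}\sigma^{2}m$, $\rho_{j}^{2}=2\sigma_{j}\omega\rho_{j+1}$ and $\lambda_{j}=\sigma_{j}\omega/\rho_{j+1}$. We show by downward induction that $\E|a_{j}-\op(\W^{0})|^{2}\le\rho_{j}^{2}$. This holds with equality for $j=J+1$.

Condition on $a_{j+1}$, which is independent of $\mathbf{y}_{j}$. The vector $z^{0}=\op(\W^{0})-a_{j+1}$ belongs to the cone $V$ with offset $a_{j+1}$, so $\|z^{0}\|_{\mom}=|z^{0}|$. Lemma~\ref{l:step}(a) and Lemma~\ref{l:width}(b) give
\[
\E|a_{j}-\op(\W^{0})|^{2}\le\lambda_{j}\rho_{j+1}^{2}+\sigma_{j}^{2}\omega^{2}/\lambda_{j}=\rho_{j}^{2}.
\]
As $\omega\ge1$, Lemma~\ref{l:step}(b) applies with $w=\sigma\omega$ and $H=m$. Finally, $\op(\hat{\W})$ is the projection of $a_{1}$ onto a subspace that contains $\op(\W^{0})$, so its error is no larger than that of $a_{1}$.\QEDB

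\medskip\noindent\textit{Proof of Theorem \ref{t:kappa}}:
The truncation satisfies $\|\mathsf{H}(\Z)-\Z\|_{\F}\le\sqrt K\min_{\W\in\mathbb{T}}\|\W-\Z\|_{\F}$ \citep{DDV,Grasedyck}. With $\tau=(1+\sqrt K)^{2}$, it follows that
\[
\|\mathsf{H}(\Z)-\W^{0}\|_{\F}^{2}\le\tau\|\Z-\W^{0}\|_{\F}^{2}.
\]
Also, a centered Gaussian tensor $\chi$ with covariance at most $tI$ has $\E\|\chi\|_{\star^{*}}^{2}\le t\gamma^{2}$. To see this, add an independent Gaussian tensor that raises the covariance to $tI$, and apply Jensen's inequality.

The copies of $\mathbf{y}'$ have noise variances $\sigma_{j}^{2}=2\cdot2^{\min(j,J)}\sigma^{2}$. Since $\op^{\top}\op\succeq I$, the error $\tilde{\W}_{j}-\W^{0}$ has covariance at most $\sigma_{j}^{2}I$. Define
\[
\rho_{J+1}^{2}=\tau\sigma_{J+1}^{2}N,\qquad\rho_{j}^{2}=2\tau\sigma_{j}\sqrt{\Phi}\,\rho_{j+1},\qquad\lambda_{j}=\frac{\sigma_{j}\gamma}{\psi\rho_{j+1}}.
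\]
Then $\E\|\W_{J+1}-\W^{0}\|_{\F}^{2}\le\rho_{J+1}^{2}$. Both $\W^{0}$ and $\W_{j+1}$ lie in $\mathbb{T}$. Applying Lemma~\ref{l:step}(a) conditionally on $\W_{j+1}$, we obtain by induction
\[
\E\|\W_{j}-\W^{0}\|_{\F}^{2}\le\tau\big(\lambda_{j}\psi^{2}\rho_{j+1}^{2}+\sigma_{j}^{2}\gamma^{2}/\lambda_{j}\big)=\rho_{j}^{2}.
\]
Lemma~\ref{l:step}(b), with $w=\tau\sigma\sqrt{2\Phi}$ and $H=N$, gives $\rho_{1}^{2}\le92\tau^{2}\sigma^{2}\Phi$.

In the last step, the noise $\chi$ of $\mathbf{y}''$ is independent of $\W_{1}$, and $\op^{\top}\chi$ has covariance at most $2\sigma^{2}\kappa I$. With $\lambda_{0}=\sigma\gamma\sqrt{2\kappa}/(\psi\rho_{1})$, Lemma~\ref{l:step}(a) gives
\[
\E|\op(\hat{\W}-\W^{0})|^{2}\le\lambda_{0}\psi^{2}\rho_{1}^{2}+2\sigma^{2}\kappa\gamma^{2}/\lambda_{0}=2\sigma\sqrt{2\kappa\Phi}\,\rho_{1}\le28\tau\sigma^{2}\sqrt{\kappa}\,\Phi.
\]
\QEDB

\section*{Appendix B}
Here we prove the results of Section~5. Let $q=\langle\U,\U'\rangle$, where $\U'$ is an independent copy of $\U$, and write $\|q\|_{t}=(\E|q|^{t})^{1/t}$.

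\begin{lem}\label{l:overlap}
Let $d=p^{2}$, so that $r/4\le d\le r$. For every integer $t\ge1$,
\[
\|q\|_{t}^{2}\le\frac{3t}{n_{1}d}\prod_{k=2}^{K}\min\Big\{1,\frac{3(d^{2}+t)}{n_{k}d}\Big\}.
\]
\end{lem}

\noindent\textit{Proof}:
Rearrange the entries of $U_{k}^{\top}U_{k}'$ into the $d\times d$ matrix
\[
(H_{k})_{(i,i'),(j,j')}=(U_{k}^{\top}U_{k}')_{(i,j),(i',j')}.
\]
The $H_{k}$ are independent, $\|H_{k}\|_{\F}^{2}\le d$, and $q=d^{-K/2}\tr(H_{1}\cdots H_{K})$.

We compare $H_{k}$ with a Gaussian matrix. A standard Gaussian $n_{k}\times d$ matrix has polar decomposition $G=U_{k}'P$, where $P$ is independent of $U_{k}'$. By rotation invariance, $\E P=\mu I$. We have
\[
\E\tr P^{2}=n_{k}d,\qquad\E\tr P^{4}=n_{k}d(n_{k}+d+1)\le3n_{k}^{2}d.
\]
H\"older's inequality, $\E\tr P^{2}\le(\E\tr P)^{2/3}(\E\tr P^{4})^{1/3}$, then gives $\mu\ge\sqrt{n_{k}/3}$. Since $U_{k}'=\E[G\mid U_{k}']/\mu$, Jensen's inequality shows that for every seminorm $\varphi$,
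\[
\E\varphi(H_{k})^{t}\le(3/n_{k})^{t/2}\,\E\varphi(Z)^{t},
\]
where $Z$ is a standard Gaussian $d\times d$ matrix.

Apply this first to $\varphi(H_{1})=|\tr(H_{1}\cdots H_{K})|$, with the other matrices fixed. Then $\tr(ZH_{2}\cdots H_{K})$ is Gaussian with standard deviation at most $\prod_{k\ge2}\|H_{k}\|_{\F}$, and a standard Gaussian variable has $t$-th absolute moment at most $t^{t/2}$. Next apply it to $\varphi=\|\cdot\|_{\F}$ for each $k\ge2$, using $\E\|Z\|_{\F}^{t}\le(d^{2}+t)^{t/2}$. Together with $\|H_{k}\|_{\F}^{2}\le d$, this gives the claim.\QEDB

\medskip
The next lemma uses the Hermite expansion for distributions that differ from a Gaussian in one hidden direction \citep{DKS,KWB}.

\begin{lem}\label{l:adv}
Let $\mu_{j}=\E\big[\E[s_{j}\mid o_{j}]^{2}\big]$ and $\nu=\alpha^{2}+2\epsilon^{2}\sum_{j}\mu_{j}$. If $M\ge4D$, then
\[
\mathrm{Adv}_{D}^{2}\le\sum_{t=1}^{D}\Big(e^{3}\max\big\{\sqrt{M/t},\ \nu/t\big\}\,\|q\|_{t}\Big)^{t}.
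\]
\end{lem}

\noindent\textit{Proof}:
Let $h_{k}$ be the orthonormal Hermite polynomials. Fix $\U$ and the $o_{j}$, and let $f$ have degree at most $D$. Average $f$ over the Gaussian coordinates orthogonal to $\U$, and expand the result in Hermite polynomials. This shows that the conditional mean of $f$ under $\mathbb{P}$ equals the Gaussian mean of $f\ell_{\U}$, where
\[
\ell_{\U}=\sum_{k_{0}+\dots+k_{M}\le D}\frac{\alpha^{k_{0}}}{\sqrt{k_{0}!}}\,h_{k_{0}}(\langle\U,\mathcal{Y}\rangle)\prod_{j=1}^{M}\E[h_{k_{j}}(\epsilon s_{j})\mid o_{j}]\,h_{k_{j}}(\langle\U,\A_{j}\rangle).
\]
By the Cauchy--Schwarz inequality, $\mathrm{Adv}_{D}^{2}\le\E_{\U,\U'}\E_{\mathbb{Q}}[\ell_{\U}\ell_{\U'}]-1$.

We have $\E\,h_{k}(\langle\U,\G\rangle)h_{k'}(\langle\U',\G\rangle)=\mathbf{1}[k=k']\,q^{k}$ and $h_{k}(\epsilon s_{j})=s_{j}^{k}h_{k}(\epsilon)$. Hence $\mathrm{Adv}_{D}^{2}\le\sum_{t=1}^{D}\beta_{t}\E q^{t}$, where the coefficients $\beta_{t}\ge0$ are defined by
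\[
\sum_{t}\beta_{t}x^{t}=e^{\alpha^{2}x}\prod_{j=1}^{M}\Big(\sum_{k\text{ even}}h_{k}(\epsilon)^{2}x^{k}+\mu_{j}\sum_{k\text{ odd}}h_{k}(\epsilon)^{2}x^{k}\Big).
\]
Let $0<x\le\frac12$ and $u=\epsilon^{2}x/(1-x^{2})\le\frac43\epsilon^{2}x$. By Mehler's formula, the $j$-th factor equals
\[
(1-x^{2})^{-1/2}e^{-ux}(\cosh u+\mu_{j}\sinh u)\le e^{2x^{2}/3}\,e^{u^{2}/2}\,e^{\mu_{j}u}\le e^{2x^{2}+2\mu_{j}\epsilon^{2}x}.
\]
Thus $\beta_{t}\le x^{-t}\exp(2Mx^{2}+\nu x)$. Choose $x=\min\{\sqrt{t/M},\,t/\nu\}$, which is at most $\frac12$ for $t\le D$.\QEDB

\medskip\noindent\textit{Proof of Theorem \ref{t:lower}}:
Let $t\le D$. Since $d^{2}\le r^{K}\le D$ and $d\ge r/4$, each minimum in Lemma~\ref{l:overlap} is at most $48/(1+n_{k}r/D)$. The condition $r^{K}\le D\le n_{1}r$ gives $\Psi_{D}\le4n_{1}r\prod_{k\ge2}(1+n_{k}r/D)$. Hence
\[
\|q\|_{t}^{2}\le48^{K}t/\Psi_{D}.
\]
Here $\nu=2\le\sqrt{M/t}$. With $c_{K}=(4e^{6}48^{K})^{-1}$, Lemma~\ref{l:adv} gives $\mathrm{Adv}_{D}^{2}\le\sum_{t\ge1}(\delta^{2}/2)^{t}\le\delta^{2}$.

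Both tests choose $j\le M$ uniformly, obtain a prediction at $\A_{j}$, and accept if its product with $s_{j}$ is positive.

(a) Use the design $\A_{1},\dots,\A_{M}$, padded with $m-M$ zero tensors. Give $\A_{i}$ the response $\sigma(s_{i}+\xi_{i})$, and give the zero tensors pure noise. Under $\mathbb{P}$ this is model \eqref{eq:fixed} with $\W^{0}=\sigma\U/\epsilon$. A wrong sign costs at least $\sigma^{2}$ in squared error, so the test rejects with probability at most $1/20$.

Under $\mathbb{Q}$, the estimator sees $s_{j}$ only through $s_{j}+\xi_{j}$. The test therefore rejects with probability at least $\Pr(\xi_{j}>1)>0.158$.

(b) Let $\theta=\frac14\sqrt{M/m}$. Generate each example by choosing $i$ uniformly and labeling $\A_{i}$ with a random sign of mean $\theta s_{i}$. Under $\mathbb{P}$, the tensor $\U/\epsilon$ predicts $s_{i}$ at $\A_{i}$. It has $B=1$ and attains the smallest possible conditional hinge risk, $1-\theta$, at every $\A_{i}$. A prediction with the wrong sign has conditional risk at least $1$. So the test rejects with probability at most $\frac1{40}\sqrt{M/m}/\theta=0.1$.

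Under $\mathbb{Q}$, condition on the design and the other signs. The distributions of the sample for $s_{j}=1$ and $s_{j}=-1$ have Kullback--Leibler divergence
\[
\frac mM\,\theta\log\frac{1+\theta}{1-\theta}\le\frac3{16}.
\]
By Pinsker's inequality, the test rejects with probability at least $\frac12(1-\sqrt{3/32})>0.34$.\QEDB

\medskip\noindent\textit{Proof of Theorem \ref{t:lowerkappa}}:
By scaling we may take $\sigma=1$. For a small constant $c_{1}=c_{1}(K,\delta)$, put
\[
M=\Big\lfloor\frac{c_{1}N}{D^{K-1}}\Big\rfloor,\qquad\alpha^{2}=\frac{c_{1}\sqrt N}{D^{K/2-1}},\qquad\beta^{2}=\frac{\kappa-1}{16N},\qquad\kappa'=M\beta^{2}.
\]
If $c$ is small enough, then $M\ge4D$ and $N\ge10$. Choose
\[
\epsilon^{2}=\min\Big\{1,\ \frac1{\sqrt{\kappa'}},\ \frac{M}{\kappa'\alpha^{2}}\Big\},\qquad\theta=\alpha\beta\epsilon.
\]
Then $\theta\le1$ and $M\theta^{2}\epsilon^{2}\le\alpha^{2}$. Moreover, $\kappa'$ is at least a constant multiple of $\kappa/D^{K-1}$. So, for small enough $c$,
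\begin{equation}\label{eq:energy}
M\theta^{2}=\min\{\kappa'\alpha^{2},\ \sqrt{\kappa'}\alpha^{2},\ M\}\ge20c\,D^{-2K}\min\{\sqrt{\kappa N},\,N\}.
\end{equation}

Let $y_{j}=\theta s_{j}+\xi_{j}$ with standard Gaussian $\xi_{j}$. Take $o_{1}=(y_{1},s_{1})$ and $o_{j}=y_{j}$ for $j>1$. For $j>1$ we have $\mu_{j}=\E\tanh^{2}(\theta y_{j})\le2\theta^{2}$, so $\nu\le2+5\alpha^{2}$. Lemma~\ref{l:overlap} gives $\|q\|_{t}\le(6t/n)^{K/2}$. Hence, for $t\le D$,
\[
\max\{\sqrt{M/t},\,\nu/t\}\,\|q\|_{t}\le\big(\sqrt{M/t}+5\alpha^{2}/t\big)(6t/n)^{K/2}\le6^{K/2}(\sqrt{c_{1}}+5c_{1}).
\]
By Lemma~\ref{l:adv}, $\mathrm{Adv}_{D}\le\delta$ when $c_{1}$ is small.

Give the estimator the covariates $\beta\A_{j}$ with responses $y_{j}$, in random order. Add the $N$ coordinate tensors, with the entries of $\mathcal{Y}$ as responses, and pad to $m$ rows as in the previous proof. Accept if the prediction at $\beta\A_{1}$ has the sign $s_{1}$.

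Under $\mathbb{P}$ this is model \eqref{eq:fixed} with $\W^{0}=\alpha\U$. Let $A$ be the matrix with rows $\mathrm{vec}(\A_{j})$, so that $\op^{\top}\op=I+\beta^{2}A^{\top}A$. A standard Gaussian $M\times N$ matrix has spectral norm at most $3\sqrt N$ with probability at least $1-e^{-N/2}$. On this event $A$ has spectral norm at most $3\sqrt N+\sqrt M\le4\sqrt N$, and the condition number is at most $\kappa$. By \eqref{eq:energy}, the expected total squared error is then at most $M\theta^{2}/20$. A wrong sign costs at least $\theta^{2}$, and the $M$ rows are exchangeable. So the test rejects with probability at most $0.05+e^{-N/2}<0.058$.

Under $\mathbb{Q}$, the estimator sees $s_{1}$ only through $y_{1}$. The test rejects with probability at least $\Pr(\xi_{1}>\theta)>0.158$.\QEDB

\end{document}
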